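# Adaptive Decoding of Masked Diffusion Models Has a Sharp Learnability Threshold under Conditional Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sheriff (2026) showed that a masked diffusion denoiser can be learned from a number of sequences independent of their length $N$ when the influence of distant tokens decays exponentially, with correlation length $\tau$. That guarantee uses decay on average (conditional mixing) for non-adaptive decoding, but decay in the worst case for adaptive decoding. We show that whether average decay also suffices for adaptive decoding changes at $\tau=1/\log 2$. Below this threshold, one denoiser with a sample size independent of $N$ serves every adaptive strategy. Above it, for all sufficiently large vocabulary sizes $V$ and mixing prefactors, we construct conditionally mixing sources and an adaptive strategy that decodes them with zero factorization error in $O(1)$ expected steps. Every learner needs $N^{\tau\log V-O_\tau(1)}$ sequences to reach a small constant per-token excess for this strategy. More generally, for strategies that commit at most $B$ tokens per step, excess $\varepsilon'$ requires $(B/\varepsilon')^{1+\tau\log V-O_\tau(1)}$ training tokens, and $(B/\varepsilon')^{1+\tau\log V+o(1)}$ tokens suffice.

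## 1 Introduction

A masked diffusion model generates a sequence by filling in several masked positions per step. Practical samplers are often adaptive: they choose these positions after looking at the tokens generated so far. The denoiser is then queried at masks that are correlated with the data.

Sheriff (2026) gives end-to-end guarantees for learned denoisers under two hypotheses. *Conditional mixing* (CM) bounds the average influence of distant tokens at each fixed mask, and covers non-adaptive strategies. *Strong* CM bounds the influence at every configuration, and covers adaptive ones. The measurements in that paper, made on a trained language model, are consistent with average decay and rule out worst-case decay with useful constants. It therefore matters whether the adaptive guarantee extends to CM.

There are $2^d$ masks on a stretch of $d$ positions, and CM allows each to carry information across the stretch with probability $e^{-d/\tau}$. An adaptive strategy might choose, for each sequence, a mask that carries information. We show that this count gives the correct threshold.

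- *Lower bound.* For every $\tau>1/\log2$ there are CM sources on which a fast, exact adaptive strategy needs polynomially many training sequences in $N$. This holds for every learner, including one trained on the strategy's own masks (Theorem 2).
- *Matching exponent.* The cost depends on the number $B$ of tokens committed per step. Our upper and lower exponents differ by an amount bounded independently of the vocabulary size (Theorems 1(a) and 2).
- *Matching threshold.* For $\tau<1/\log2$, CM gives a sample size independent of $N$ for all strategies at once (Theorem 1(b)).
- *Window denoisers.* Above the threshold, they can fail with unlimited data and radius $N/2$ (Corollary 2).

Complete proofs are in Appendix A.

## 2 Related work

**Learning the denoiser.** The closest work is Sheriff (2026). Its upper bound is $(1/\varepsilon')^{2+2\tau\log(V+1)+o(1)}$ sequences. Its lower bound uses one fixed mask and does not grow with $N$. We borrow from that lower bound the device of hiding one bit for each long context. Our upper bounds estimate the joint law by the standard reduction from prediction to compression (Yang and Barron, 1999; Han et al., 2021, 2024).

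**Training masks and decoding masks.** Wen et al. (2026, Proposition 23) perturb a predictor at the states visited by a decoding rule, showing that small error under random masks does not control decoding error. Kim et al. (2026) train on the masks of the teacher-forced decoder and give an example in which this saves samples. Both concern a mismatch between training and decoding. Our lower bound persists without any mismatch, since the learner receives clean sequences and knows the strategy.

**Mixing conditions.** Huang et al. (2026) relate the success of window denoisers under a random order to the decay of point-to-set correlations. Corollary 2 shows that for adaptive orders even exponential decay at every fixed mask is insufficient. Our source is inspired by two older ideas. Local measurements can create long-range entanglement in a short-range correlated spin chain (Verstraete et al., 2004). In threshold secret sharing (Shamir, 1979), one share can disclose nothing while two disclose the secret.

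## 3 Masked diffusion and conditional mixing

Let $\mathcal V$ be a vocabulary of size $V$, and let $\pi$ be the length-$N$ marginal of a stationary process over $\mathcal V$. We abbreviate $\pi(x_i\in\cdot\mid x_z)$ to $\pi_i(\cdot\mid x_z)$. Logarithms are natural.

**Strategies and risk.** At step $k$, a strategy $\nu$ selects a nonempty set $S_k$ of masked positions. It may use the visible set $z_k$, the tokens $x_{z_k}$ and an independent seed. The sampler fills $S_k$ independently from a denoiser $f$, and $p_{\rm alg}$ is the law of its final output. The strategy has *width* at most $B$ if always $|S_k|\le B$.

Run $\nu$ on $x\sim\pi$, revealing the true tokens, and let $z(i)$ be the visible set when $i$ is selected. The per-token excess is
$$\mathcal E_\nu(f)=\frac1N\sum_{i=1}^N\mathbb E\,\mathrm{KL}\big(\pi_i(\cdot\mid x_{z(i)})\,\big\|\,f(\cdot\mid i,z(i),x_{z(i)})\big).$$
The factorization error $\mathcal E_{\rm fact}(\nu)$ is the expected sum over $k$ of the KL divergence between $\pi(x_{S_k}\mid x_{z_k})$ and the product of its marginals. By Ben-Hamu et al. (2025) and Lavenant and Zanella (2025),
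$$\mathrm{KL}(\pi\|p_{\rm alg})\le\mathcal E_{\rm fact}(\nu)+N\mathcal E_\nu(f),\tag{1}$$
with equality for deterministic $\nu$. A *learner* maps $n$ independent clean sequences to a denoiser $\hat f$.

**Assumption 1 (Conditional mixing; Sheriff, 2026).** Let
$$\bar\kappa(d)=\sup\ \mathbb E\,\mathrm{TV}\big(\pi_i(\cdot\mid x_z),\pi_i(\cdot\mid x_{z\setminus A})\big),$$
where the supremum is over $i$, fixed sets $z\not\ni i$, and $A\subseteq z\setminus[i-d,i+d]$. We write $\pi\in\mathrm{CM}(\tau,C_0)$ if $\bar\kappa(d)\le C_0e^{-d/\tau}$ for all integers $d\ge0$.

**The ledger source.** Our example keeps a running sum modulo $2$. Some tokens record changes to the sum, and others record its value under a random pad.

**Definition 1.** Fix integers $m\ge2$ and $K,D\ge1$, a number $\delta\in[0,1)$, and a table $\theta:[K]^D\to\mathbb F_2$. For each $t\in\mathbb Z$, draw independently:

- a role $r_t$, which is *increment*, *total* or *marker* with probabilities $\frac{1-\delta}2,\frac{1-\delta}2,\delta$;
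- a uniform key $k_t\in[K]$;
- fair bits $e_t$ and $a_t$, and a fair pad bit $p_t$.

Let $s_0$ be another independent fair bit. Define the states $s_t\in\mathbb F_2$ by
$$\Delta_t:=s_t-s_{t-1}=e_t+\mathbf 1\{t\text{ is not a total}\}\,a_t+\mathbf 1\{t\text{ is a marker}\}\,\theta(k_{t-D},\dots,k_{t-1}).$$
With $g_t=(r_t,e_t)$, the token at $t$ is
$$x_t=(g_t,\dots,g_{t+m-1};\ k_t;\ y_t),\qquad y_t=\begin{cases}(p_t+s_t,\ p_{t+1},\dots,p_{t+m-1})&t\text{ is a total},\\(a_t,0,\dots,0)&\text{otherwise.}\end{cases}$$
Call its law $\pi_\theta$.

The source uses at most $12^mK$ symbols. It is stationary, because each $s_t$ is a fair bit independent of the i.i.d. variables.

A hidden increment randomizes the state. Two visible totals less than $m$ apart disclose it. Either event separates the past from the future, unless a marker reads keys across it. A fixed mask can therefore carry information only by guessing almost all the roles. The rate at which it fails is at least
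$$\lambda_m=\log2-\frac{\log(m+1)}m,$$
which increases to $\log 2$.

**Proposition 1 (The ledger mixes).** Suppose that
$$\frac1\tau+\frac1D\le\lambda_m\qquad\text{and}\qquad4^mD\,\delta\exp(1+D/\tau)\le1.\tag{2}$$
Then $\pi_\theta\in\mathrm{CM}(\tau,11\cdot4^m)$ for all $\theta$ and $N$.

**The ledger strategy.** An adaptive strategy can read all the roles from every $m$-th token. For $j\in[m]$, let *class $j$* consist of the positions congruent to $j$ modulo $m$.

Call a position $v$ *anchored* if, for some $t\in[2,v)$, both $t-1$ and $t$ are totals and no marker $u\le D$ lies in $(t,v)$. In that case $\theta$ and the tokens before $v$ determine $s_{v-1}$.

**Definition 2.** For $2m\le B\le N$, split $[N]$ into consecutive blocks of length $b=m\lfloor B/m\rfloor$, the last possibly shorter. The strategy $\nu_B$ handles the blocks from left to right. Within a block it proceeds as follows, skipping empty sets.

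1. Commit class $1$. This discloses $g_t$ throughout the block.
2. For $j=2,\dots,m$, commit the increments of class $j$.
3. While masked positions remain, let $v$ be the leftmost one. If $v$ is a marker or is not anchored, commit it alone. Otherwise perform a *sweep*. Let $v'$ be the next marker in the block, or the position just after the block if there is none. For $j=2,\dots,m$, commit the masked positions of class $j$ in $[v,v')$.

This strategy is deterministic, has width at most $B$, and does not depend on $\theta$.

**Proposition 2 (The strategy is fast and exact).** If $\delta\le1/B$, then on every $\pi_\theta$ we have $\mathcal E_{\rm fact}(\nu_B)=0$, and the expected number of steps is $O(mN/B)$.

## 4 Learning the denoiser

In the upper bounds the supremum over strategies is inside the expectation. They therefore cover strategies chosen after training, such as rules based on the learned model's confidence.

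**Theorem 1 (Upper bounds).** Fix $(\tau,C_0,V)$ and let $\varepsilon'\le1/2$.

(a) Let $\rho=B/\varepsilon'$. There is $C=C(\tau,C_0,V)$ such that, whenever
$$nN\ge C(\rho\log\rho)^{1+\tau\log V},$$
some learner has $\mathbb E\sup_\nu\mathcal E_\nu(\hat f)\le\varepsilon'$ on all of $\mathrm{CM}(\tau,C_0)$. Here $\nu$ ranges over strategies of width at most $B$.

(b) If $\tau<1/\log2$, the same holds with $\nu$ ranging over all strategies whenever
$$n\ge(1/\varepsilon')^{1+\tau\log V+o(1)}.$$
The $o(1)$ tends to zero with $\varepsilon'$, uniformly in $N$.

*Proof sketch.* For (a), estimate the joint law and use its conditionals. An error in the joint law of one commit set is paid at most once for each of its tokens. For (b), a union bound over the masks on one side of the target costs $2^de^{-d/\tau}$. Treating the two sides in turn, with unequal radii, shows that the conditionals stay local under adaptive masks.

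Our main result shows that the threshold in (b) and the leading term of the exponent in (a) are optimal.

**Theorem 2 (Minimax lower bound).** Let $\tau>1/\log2$, and let $m$ be the least integer with $\lambda_m>1/\tau$. Suppose that $C_0\ge11\cdot4^m$ and $K:=\lfloor V/12^m\rfloor\ge2$. There are $c,C>0$, depending only on $\tau$, with the following property.

Let $\varepsilon'\le c$, $\ 2m\le B\le N$, $\ \rho=B/\varepsilon'$ and $N\ge C\log\rho$. Then there are a finite family $\Pi\subset\mathrm{CM}(\tau,C_0)$ and a deterministic strategy $\nu$ of width at most $B$ such that:

(a) on every $\pi\in\Pi$, the strategy has zero factorization error and takes at most $CN/B$ steps in expectation;

(b) every learner satisfies
$$\max_{\pi\in\Pi}\mathbb E\,\mathcal E_\nu(\hat f)\ge\varepsilon'\qquad\text{whenever}\qquad nN\le\Big(\frac{c\rho}{\log\rho}\Big)^{1+\tau\log K}.$$

*Proof sketch.* Use the ledger with $\delta\asymp1/\rho$. Markers are then rare enough for (2) to permit $D\approx\tau\log\rho$. Seeing most entries of $\theta$ takes about $K^D/\delta$ training tokens. After passing a marker, the strategy commits in one step $\Theta(B)$ totals that all depend on the same entry. If that entry is unknown, each of them costs $\log2$, so the per-token excess is of order $\delta B\asymp\varepsilon'$.

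## 5 End-to-end consequences

Let $n^*(N,\varepsilon')$ be the least $n$ such that, for each strategy $\nu$, some learner achieves $\mathbb E\,\mathcal E_\nu(\hat f)\le\varepsilon'$ on all of $\mathrm{CM}(\tau,C_0)$.

**Corollary 1 (The threshold).** Fix a sufficiently small $\varepsilon'>0$.

(i) If $\tau<1/\log2$, then $\sup_Nn^*(N,\varepsilon')<\infty$ for all $V$ and $C_0$.

(ii) If $\tau>1/\log2$ and $V,C_0$ are as in Theorem 2, then as $N\to\infty$,
$$N^{\tau\log\lfloor V/12^m\rfloor-o(1)}\le n^*(N,\varepsilon')\le N^{\tau\log V+o(1)}.$$
Below the lower bound, a strategy with $O(1)$ expected steps and zero factorization error has $\max_{\pi\in\Pi}\mathbb E\,\mathrm{KL}(\pi\|p_{\rm alg})\ge N\varepsilon'$ for every learner.

For $\tau\ge7$ we have $m=2$. For example, $\tau=7$, $C_0=176$ and $V=288$ require at least $N^{4.8}$ sequences for large $N$. On the same sources, the non-adaptive dilated schedule reaches KL error $\varepsilon+N\varepsilon'$ with a sample size independent of $N$ (Sheriff, 2026, Corollary 1).

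Thus strong CM cannot be replaced by CM in Theorem 1(b) or Corollary 1(i) of that paper. Since $\nu_B$ is block-autoregressive, non-adaptivity also cannot be dropped from its Corollary 3. For window denoisers, which that paper uses, the failure occurs even with a known source.

**Corollary 2 (Window denoisers).** Let $\tau$ and $m$ be as in Theorem 2, and let $N\ge8m$ be a multiple of $m$. The ledger with $\delta=0$ lies in $\mathrm{CM}(\tau,11\cdot4^m)$. On this source, every denoiser that reads only positions within distance $N/2$ of its target has $\mathcal E_{\nu_N}(f)\ge1/(100m)$.

## 6 Discussion

Under conditional mixing, neither parallelism nor adaptivity alone makes the sample size grow with $N$. The first fact is Sheriff's theorem, and the second is Theorem 1(a) with $B=1$. Together they can multiply the learning error by the number of tokens committed per step, once $\tau$ exceeds $1/\log2$.

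The vocabulary and prefactor in our construction grow as $\tau$ approaches the threshold. We do not settle the critical case, the threshold for a fixed small vocabulary, or the additive constant in the exponent. The lower bound uses a strategy designed for the source, and we do not know whether standard confidence rules attain it. The upper bounds are statistical and make no claim about computation.

# Appendix

## A Proofs

Section A.1 gives two general lemmas. Sections A.2 and A.3 analyze the ledger source and its strategy, A.4 proves the theorems, and A.5 proves the corollaries.

### A.1 Bounding lemmas

For disjoint sets $L,R,Y$, define
$$\beta(L,R\mid Y)=\mathbb E\,\mathrm{TV}\big(\pi(x_L\in\cdot\mid x_Y,x_R),\ \pi(x_L\in\cdot\mid x_Y)\big).$$
This is the total variation distance between $\pi(x_L,x_Y,x_R)$ and $\pi(x_Y)\pi(x_L\mid x_Y)\pi(x_R\mid x_Y)$, so it is symmetric in $L$ and $R$. The triangle inequality gives
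$$\beta(L,R\cup R'\mid Y)\le\beta(L,R\mid Y)+\beta(L,R'\mid Y\cup R).\tag{3}$$
Let $\beta(d)$ be the supremum of $\beta(L,R\mid Y)$ subject to $\min R-\max L>d$, with no restriction on the location of $Y$.

**Lemma 1 (Points and sets).** $\bar\kappa(d)\le2\beta(d)$ and $\beta(d)\le\sum_{j\ge d}\bar\kappa(j)$.

*Proof.* The expectation defining $\bar\kappa(d)$ is $\beta(\{i\},A\mid z\setminus A)$. Split $A$ into its parts left and right of $i$ and apply (3). For the second claim, use (3) to add the points of $R$ from left to right. The $j$-th point is more than $d+j-1$ from $L$, so by symmetry it contributes at most $\bar\kappa(d+j-1)$. ∎

**Lemma 2 (Estimating the joint law).** There is $C=C(\tau,C_0,V)$ with the following property. Let $\eta\le1/2$ and $n\ell\ge C(\eta^{-1}\log\eta^{-1})^{1+\tau\log V}$. From $n$ sequences of length $\ell$, one can form an estimate $\hat\pi$ with full support such that $\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\ell\eta$ for every length-$\ell$ law $\pi\in\mathrm{CM}(\tau,C_0)$.

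*Proof.* Let $\pi^{(d)}$ generate each $x_t$ from its true conditional given the preceding $\min(d,t-1)$ tokens. By stationarity, it is described by a table with at most $2V^d$ rows.

The entropies of two laws on $\mathcal V$ at total variation distance $u$ differ by at most $\psi(u)=u\log(eV/u)$ (Audenaert, 2007). Since $\psi$ is concave and increasing on $[0,1]$,
$$\mathrm{KL}(\pi\|\pi^{(d)})=\sum_{t>d}I(x_t;x_{[1,t-d)}\mid x_{[t-d,t)})\le\ell\,\psi(\bar\kappa(d)).$$
This is at most $\ell\eta/2$ for $d=\lceil\tau\log(C_1\eta^{-1}\log\eta^{-1})\rceil$ and a large enough $C_1=C_1(C_0,V)$.

Let $Q$ be the law of $n+1$ sequences generated from a common table whose rows are independent and uniform on the simplex. Put $M=(n+1)\ell$. On a row used $M'\le M$ times, the uniform mixture is at least $\binom{M'+V-1}{V-1}^{-1}\ge(M+1)^{-V}$ times the likelihood of any fixed row. Hence
$$Q\ge(M+1)^{-2V^{d+1}}(\pi^{(d)})^{\otimes(n+1)}.$$
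For training sequences $X^1,\dots,X^n$, set $\hat\pi=\frac1{n+1}\sum_{j=0}^nQ(X^{j+1}\in\cdot\mid X^1,\dots,X^j)$. Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(\pi\|\hat\pi)\le\frac{\mathrm{KL}(\pi^{\otimes(n+1)}\|Q)}{n+1}\le\ell\Big(\frac\eta2+\frac{2V^{d+1}\log(M+1)}M\Big).$$
Since $V^d=O\big((\eta^{-1}\log\eta^{-1})^{\tau\log V}\big)$, this is at most $\ell\eta$ for large $C$. ∎

### A.2 Influence decay in the ledger source

Fix a finite visible set $W\subset\mathbb Z$. A variable is *displayed* if it is an entry of a visible token. Thus $g_t$ is displayed when $W$ meets $(t-m,t]$, and $p_t$ is displayed when a visible total lies in $(t-m,t)$. We name three kinds of positions.

- A *readout* is a visible total $t$ whose pad $p_t$ is displayed. The visible tokens then determine the state at $t$, and we write $\hat s_t$ for this value.
- A *break* is a position $t\notin W$ that is not a total or whose $g_t$ is not displayed.
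- A *cut* is a readout or break $c$ with no visible marker in $[c,c+D]$.

The tokens $x_{W\cap(t-m,t]}$ determine whether $t$ is a readout or a break, and they determine $\hat s_t$.

**Lemma 3 (Likelihood of a partial observation).** We can write
$$\pi_\theta(x_W)=\Psi(x_W)\prod_t\phi_t(x_{W\cap(t-m,t]}).\tag{4}$$
Wherever the product is nonzero, $\Psi$ is the probability that $s_t=\hat s_t$ at all readouts in the following experiment.

- The hidden keys, the $\Delta_t$ at breaks, and the state at one reference position are independent and uniform.
- Every other $\Delta_t$ is a known function of $x_{W\cap(t-m,t]}$, plus $\theta(k_{t-D},\dots,k_{t-1})$ if $t$ is a visible marker.

In particular, $\Psi$ does not depend on the tokens after the last readout. Moreover, on the configurations for which a given position $c$ is a cut,
$$\pi_\theta(x_W)=F_-(x_{W\cap(-\infty,c]})\,F_+(x_{W\cap(c-m,\infty)})\tag{5}$$
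for some functions $F_\pm$ depending on $W$, $c$ and $\theta$.

*Proof.* Let $\xi$ list the displayed variables $g_t,k_t,a_t,p_t$, together with the sums $p_t+s_t$ at visible totals that are not readouts. Specifying $x_W$ is equivalent to specifying $\xi$ and the readout values.

At a visible total that is not a readout, the pad $p_t$ occurs nowhere else in $x_W$, and the states do not depend on it. Replacing $p_t$ by $p_t+s_t$ is therefore a measure-preserving change of variables. After this change, a value of $\xi$ specifies a list of independent variables. Those with index $t$ appear only in tokens in $(t-m,t]$. Let $\phi_t$ be their probability, times the indicator that these tokens are well formed and agree on them. This gives (4), with $\Psi$ the conditional probability of the readout values given $\xi$.

At a break, $\Delta_t$ contains an undisplayed fair summand, $e_t$ or $a_t$, which occurs in no other $\Delta_u$. At any other position, all summands of $\Delta_t$ are displayed, except for the table entry at a visible marker. This proves the description of $\Psi$.

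Now let $c$ be a cut. Visible markers left of $c$ use only keys left of $c$, and visible markers right of $c$ use only keys right of $c$. Hence in the experiment $(\Delta_u)_{u>c}$ is independent of $(s_t)_{t\le c}$.

- If $c$ is a break, then $s_c$ is also uniform and independent of $(s_t)_{t<c}$.
- If $c$ is a readout, rewrite each constraint at $t>c$ as $\sum_{c<u\le t}\Delta_u=\hat s_t-\hat s_c$.

In both cases the constraints at $t\le c$ are independent of those at $t>c$. Their probabilities depend only on $x_{W\cap(-\infty,c]}$ and $x_{W\cap(c-m,\infty)}$, respectively. Splitting the product in (4) at $c$ gives (5). ∎

**Proof of Proposition 1.** By stationarity, consider disjoint finite sets $L\subset(-\infty,0]$, $R\subset(d,\infty)$ and $Y$. Put $W=L\cup Y\cup R$, and let $\mathcal G$ be the event that $[m,d]$ contains a cut.

*A cut separates $L$ from $R$.* Whether a point of $[m,d]$ is a readout or a break depends only on $x_Y$. Let $c(x_Y)$ be the leftmost such point $c$ with no marker in $Y\cap[c,c+D]$. Then $\mathcal G$ holds exactly when $c(x_Y)$ exists and $R\cap(d,c(x_Y)+D]$ contains no marker. So $\mathcal G$ is determined by $(x_Y,x_R)$, and on $\mathcal G$ the point $c(x_Y)$ is a cut.

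By (5), on $\mathcal G$ the law $\pi_\theta(x_L\in\cdot\mid x_Y,x_R)$ is proportional to $F_-$. It therefore equals a law $q(\cdot\mid x_Y)$ that depends only on $x_Y$. Extend $q$ arbitrarily to the other values of $x_Y$. The expected total variation distance from $\pi_\theta(x_L\in\cdot\mid x_Y,x_R)$ to $q$ is at most $\mathbb P(\mathcal G^c)$. By convexity, the same holds for $\pi_\theta(x_L\in\cdot\mid x_Y)$. Thus
$$\beta(L,R\mid Y)\le2\,\mathbb P(\mathcal G^c).$$

*Cuts are likely.* The interval $[m,d]$ contains at least $d/m-2$ disjoint cells of $m$ consecutive positions. Condition on the set of all markers, visible or not. A marker $u$ *spoils* the cells that meet $[u-D,u]$, of which there are at most $D/m+2$. Only markers in $[m,d+D]$ can spoil a cell.

In the unspoiled cells, the roles are independent fair choices between increment and total. If such a cell has no cut, then all its hidden positions are totals and at most one of its visible positions is a total. At most $m+1$ of the $2^m$ role assignments have this property. It therefore holds with probability at most $e^{-m\lambda_m}$, independently across unspoiled cells.

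Take $\lambda=1/\tau+1/D$, so that $\lambda\le\lambda_m<\log2$. Averaging over the markers gives
$$\mathbb P(\mathcal G^c)\le e^{-\lambda(d-2m)}\big(1+\delta e^{\lambda(D+2m)}\big)^{d+D}.$$
By (2), $\delta e^{\lambda(D+2m)}\le1/D$. Hence
$$\mathbb P(\mathcal G^c)\le4^me^{-\lambda d}e^{1+d/D}=4^me^{1-d/\tau}.$$
Lemma 1 now gives $\bar\kappa(d)\le4^{m+1}e^{1-d/\tau}\le11\cdot4^me^{-d/\tau}$. ∎

### A.3 Decoding the ledger

**Proof of Proposition 2.** Consider a step with visible tokens $x_z$ and commit set $S$, where $|S|>1$. Apply (4) with $W=z\cup S$. It suffices to show that each factor involves at most one token of $S$. Since $S$ lies in one class, this holds for every $\phi_t$ and every $\hat s_t$. It remains to factor $\Psi$.

*Stages 1 and 2.* All visible totals in the current block have class $1$, so only the first position of the block can be a readout. Thus $\Psi$ involves at most one token of $S$.

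*A sweep of $[v,v')$.* All roles in the block are known from $x_z$, so the set of readouts does not depend on $x_S$. The prefix $[1,v)$ is visible. Let $t<v$ be the readout that anchors $v$. Every $\Delta_u$ with $t<u<v'$ is determined by $x_z$:

- for $u<v$, the token is visible, and if $u$ is a marker then $u>D$, so all its keys are visible;
- for $u\ge v$, either $u$ is a visible increment, or it is a total and $\Delta_u=e_u$ is displayed.

So $x_z$ determines the state at each $u\in[v,v')$. Call this value $\sigma_u$.

Any readout $u\ge v'$ has class $1$, and the total displaying its pad lies before $v'$. This forces $u-m<v'<u$. Then $u$ is the only such readout. Also $v'$ is a marker outside class $1$, so it is still hidden and is a break. The constraint at $u$ therefore has conditional probability $1/2$. Consequently, as a function of $x_S$,
$$\Psi\ \propto\prod_{\text{readouts }u\in[v,v')}\mathbf 1\{\hat s_u=\sigma_u\},$$
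which has the required form. Hence $\mathcal E_{\rm fact}(\nu_B)=0$.

*Number of steps.* Stages 1 and 2 take at most $m$ steps per block. A sweep takes at most $m$ steps, and the number of sweeps is at most the number of blocks plus the number of markers. Every remaining step commits a marker or an unanchored position.

If $v$ is unanchored, let $u$ be the last marker in $[1,\min(D,v-1)]$, or $0$ if there is none. Then $(u,v)$ contains no two adjacent totals. The expected wait for two adjacent totals after any given position is $O(1)$, so the expected number of unanchored positions is $O(1+\delta N)$. Since $b\ge B/2$ and $\delta\le1/B$, the expected number of steps is $O(mN/B)$. ∎

### A.4 Learning the denoiser

For the upper bounds we may fix the seed of the strategy and treat it as deterministic. In these bounds, $O(\cdot)$ hides constants depending only on $(\tau,C_0,V)$.

**Proof of Theorem 1(a).** Apply Lemma 2 with $\ell=N$ and $\eta=\varepsilon'/B$, and let $\hat f$ consist of the conditionals of $\hat\pi$. The KL divergence of a marginal is at most that of the joint law. So for every strategy of width at most $B$,
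$$N\mathcal E_\nu(\hat f)\le B\,\mathbb E_{x\sim\pi}\sum_k\mathrm{KL}\big(\pi(x_{S_k}\mid x_{z_k})\,\|\,\hat\pi(x_{S_k}\mid x_{z_k})\big)=B\,\mathrm{KL}(\pi\|\hat\pi).$$
The equality holds because the conditional likelihoods telescope along the run. The right side does not depend on $\nu$, and its expectation is at most $N\varepsilon'$. ∎

Call $z=z(x)\subseteq[N]$ a *stopping set* if each event $\{z=Z\}$ is determined by $x_Z$. The set $z(i)$ of a deterministic strategy is a stopping set, and so is the union of a stopping set with a fixed set. For a stopping set, conditioning on $(z,x_z)$ is the same as conditioning on the displayed token values at a fixed mask.

**Lemma 4 (Locality under adaptive masks).** Let $\gamma=1/\tau-\log2>0$. For an integer $w\ge0$, put $w'=\lfloor\gamma\tau w\rfloor\le w$ and $I=[i-w',i+w]\cap[N]$. For every $\pi\in\mathrm{CM}(\tau,C_0)$ and every stopping set $z\not\ni i$,
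$$\mathbb E\,\mathrm{TV}\big(\pi_i(\cdot\mid x_z),\pi_i(\cdot\mid x_{z\cap I})\big)=O(e^{-\gamma^2\tau w}).$$

*Proof.* Let $L$ and $R$ be the parts of $[N]$ left and right of $I$. By convexity, replacing $z$ by $z\cup L\cup R$ can only increase the left side. So assume $z\supseteq L\cup R$.

*Removing $L$.* For any laws $P,Q$ and disjoint events $E_j$,
$$\sum_jP(E_j)\,\mathrm{TV}\big(P(\cdot\mid E_j),Q(\cdot\mid E_j)\big)\le2\,\mathrm{TV}(P,Q).\tag{6}$$
This follows by summing $|P(x)-P(E_j)Q(x\mid E_j)|\le|P(x)-Q(x)|+Q(x\mid E_j)\,|P(E_j)-Q(E_j)|$ over $x\in E_j$ and over $j$.

Fix $Y\subseteq I\cap[1,i)$. Let $P$ be the law of $(x_L,x_Y,x_{[i,N]})$, and let $Q=\pi(x_Y)\pi(x_L\mid x_Y)\pi(x_{[i,N]}\mid x_Y)$. Then $\mathrm{TV}(P,Q)\le\beta(w')$. The possible values of $(z,x_z)$ with $z\cap I\cap[1,i)=Y$ define disjoint events in these coordinates. Given one of them, $x_i$ has law $\pi_i(\cdot\mid x_z)$ under $P$ and law $\pi_i(\cdot\mid x_{z\setminus L})$ under $Q$. Apply (6), sum over $Y$, and use Lemma 1:
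$$\mathbb E\,\mathrm{TV}\big(\pi_i(\cdot\mid x_z),\pi_i(\cdot\mid x_{z\setminus L})\big)\le2^{w'+1}\beta(w')=O(e^{-\gamma w'}).$$

*Removing $R$.* The set $z\setminus L$ need not be a stopping set, so we sum over all possible values of $z\cap I$:
$$\mathbb E\,\mathrm{TV}\big(\pi_i(\cdot\mid x_{z\setminus L}),\pi_i(\cdot\mid x_{z\cap I})\big)\le2^{w'+w}\bar\kappa(w)\le C_02^{w'}e^{-\gamma w}.$$
Since $\tau\log2=1-\gamma\tau$, both errors are $O(e^{-\gamma^2\tau w})$. ∎

**Proof of Theorem 1(b).** Write $\mathrm{Hel}^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. We use the standard bounds $\mathrm{Hel}^2\le\min(\mathrm{KL},2\,\mathrm{TV})$ and
$$\mathrm{KL}(P\|Q)\le\Big(2+\log\max_a\frac{P(a)}{Q(a)}\Big)\mathrm{Hel}^2(P,Q)\tag{7}$$
(see Birgé and Massart, 1998).

*The learner.* For small $\eta>0$, set $w=\lceil\log(1/\eta)/(\gamma^2\tau)\rceil$ and $\ell=\min(N,4w+1)$. Suppose that $n\ge C(\eta^{-1}\log\eta^{-1})^{1+\tau\log V}$. Apply Lemma 2 to the first $\ell$ tokens of each training sequence to obtain $\hat\pi$.

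Choose a length-$N$ law $\pi'\in\mathrm{CM}(\tau,C_0)$ whose length-$\ell$ marginal minimizes the Hellinger distance to $\hat\pi$, up to an additive $\sqrt\eta$. Since $\pi$ is a candidate, the squared Hellinger distance $\zeta$ between the length-$\ell$ marginals of $\pi$ and $\pi'$ satisfies $\mathbb E\zeta=O(\ell\eta)$. With $I$ as in Lemma 4, define
$$f'(\cdot\mid i,z,x_z)=\pi'_i(\cdot\mid x_{z\cap I}),\qquad\hat f=(1-\eta)f'+\eta\,\mathrm{Unif}(\mathcal V).$$
Conditionals on null events are chosen arbitrarily.

*A hybrid law.* Fix the sample, a position $i$ and a stopping set $z\not\ni i$. Put $J=[i-2w,i+2w]\cap[N]$ and
$$\tilde\pi(x)=\pi'(x_J)\,\pi(x_{J^c}\mid x_{J\setminus I}).$$
By (3) and Lemma 1, $\beta(I,J^c\mid J\setminus I)\le2\beta(w)=O(\eta)$. By stationarity, the marginals of $\pi$ and $\pi'$ on $J$ have squared Hellinger distance at most $\zeta$. Hence $\mathrm{Hel}^2(\pi,\tilde\pi)=O(\zeta+\eta)$.

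Let $z'=(z\cap I)\cup(J\setminus I)$, so that $\tilde\pi_i(\cdot\mid x_{z\cup I^c})=\pi'_i(\cdot\mid x_{z'})$. Under $\tilde\pi$, we can write $x_{J^c}$ as a function of $x_{J\setminus I}$ and an independent seed. For each value of this seed, $z'$ is a stopping set for $x_J\sim\pi'$. Convexity and Lemma 4, applied to $\pi'$, give
$$\mathbb E_{\tilde\pi}\mathrm{TV}\big(\tilde\pi_i(\cdot\mid x_z),f'\big)\le\mathbb E_{\tilde\pi}\mathrm{TV}\big(\pi'_i(\cdot\mid x_{z'}),\pi'_i(\cdot\mid x_{z'\cap I})\big)=O(\eta).\tag{8}$$

*Returning to $\pi$.* Let $\mu$ and $\tilde\mu$ be the laws of $(z,x_z)$ under $\pi$ and $\tilde\pi$. Compare the following four laws of $(z,x_z,x_i)$ in order:
$$\mu\otimes\pi_i,\qquad\tilde\mu\otimes\tilde\pi_i,\qquad\tilde\mu\otimes f',\qquad\mu\otimes f'.$$
By data processing, the first and last of the three Hellinger distances are at most $\mathrm{Hel}(\pi,\tilde\pi)$. The middle one is $O(\sqrt\eta)$ by (8). Therefore
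$$\mathbb E_\pi\mathrm{Hel}^2\big(\pi_i(\cdot\mid x_z),f'\big)=O(\zeta+\eta),$$
and the same holds with $\hat f$ in place of $f'$.

This bound is uniform in $i$ and $z$. Since $\hat f\ge\eta/V$, (7) gives $\mathbb E\sup_\nu\mathcal E_\nu(\hat f)=O(\eta\log^2(1/\eta))$. Take $\eta$ to be a small constant times $\varepsilon'/\log^2(1/\varepsilon')$. ∎

**Proof of Theorem 2.**

*Parameters.* Set $\delta=1536\,m^2\varepsilon'/B$, and let $D$ be the largest integer satisfying the second inequality in (2). If $c$ is small enough, then $\delta B\le1/8$, $D\ge2$, and the first inequality in (2) holds. Since $D\le\tau\log\rho$, a large enough $C$ ensures $N\ge8(D+m)$.

By maximality of $D$, we have $e^{D/\tau}\ge c'\rho/\log\rho$ for some $c'=c'(\tau)>0$. Also $K^D=(e^{D/\tau})^{\tau\log K}$. So for small $c$, the hypothesis of (b) implies
$$nN\le K^D/(4\delta).\tag{9}$$
Let $\Pi$ consist of all the sources $\pi_\theta$, and let $\nu=\nu_B$. Proposition 1 gives $\Pi\subset\mathrm{CM}(\tau,C_0)$, and Proposition 2 gives (a).

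For (b), draw $\theta$ uniformly. Generate $n$ training sequences and one test sequence as in Definition 1, with this common $\theta$. If the learner is randomized, condition on its seed.

*Positions that follow an unseen marker.* Call a pair $(u,t)$ *eligible* if both positions lie in the same full-length block, $u>D$ has class $1$, and $t>u+m$ has class $2$.

Let $E_{u,t}$ be the event that, in the test sequence, $u$ is the only marker in its block and $u-2,\,u-1,\,t-1,\,t$ are totals. Then
$$\mathbb P(E_{u,t})\ge\frac{\delta(1-\delta)^{b+2}}{16}\ge\frac{3\delta}{64}.$$
Let $\mathbf k=(k_{u-D},\dots,k_{u-1})$ be the word read by this marker. Let $A_u$ be the event that no other marker in positions $[N]$ of the $n+1$ sequences reads $\mathbf k$. Two distinct windows of uniform keys coincide with probability $K^{-D}$, even if they overlap. Keys are independent of roles, so (9) gives
$$\mathbb P(A_u^c\mid E_{u,t})\le(n+1)N\delta K^{-D}\le\tfrac12.$$

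On $E_{u,t}$, every position of the block after $u$ is anchored. Hence $t$ is committed in the first step of the sweep that follows $u$, and
$$z(t)=[1,u]\ \cup\ \{\text{class-1 positions and increments of the block}\}.$$
Given $\theta$, these tokens determine the entry $p_t+s_t$ of $x_t$. Indeed, $x_{t-1}$ displays $p_t$, the position $u-1$ is a readout, and $\Delta_u,\dots,\Delta_t$ are all determined.

*An indistinguishable alternative.* Consider the map that flips $\theta(\mathbf k)$ and flips the test pads $p_v$ at all class-1 positions $v>u$ of the block. It is a measure-preserving involution. It leaves roles and keys unchanged, so it preserves $E_{u,t}\cap A_u$. On this event it has the following effects.

- The training sequences are unchanged, because none of their markers in $[N]$ reads $\mathbf k$.
- Among the test states $s_v$ with $v\in[N]$, exactly those with $v\ge u$ flip.
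- The tokens $x_{z(t)}$ are unchanged. At a visible total $v>u$, both $p_v$ and $s_v$ flip. No visible total displays a flipped pad in its other entries.
- The bit $p_t+s_t$ flips.

The learner therefore makes the same prediction $q$ at $t$ in both outcomes, while the two true conditionals $P,P'$ have disjoint supports. If $\alpha$ is the $q$-mass of the support of $P$, then
$$\mathrm{KL}(P\|q)+\mathrm{KL}(P'\|q)\ge-\log\alpha-\log(1-\alpha)\ge2\log2.$$
So the event $E_{u,t}\cap A_u$ contributes at least $\frac{3\delta}{128}\log2\ge\delta/64$ to the expected excess at $t$. For fixed $t$, these events are disjoint as $u$ varies.

*Counting pairs.* Put $h=\lfloor B/m\rfloor\ge2$, so that $h-1\ge B/(3m)$. There are at least $N/(2mh)$ full blocks. Each contains $h(h-1)/2$ pairs if we ignore the condition $u>D$. That condition removes at most $(D/m+1)(h-1)$ pairs in total. The number of eligible pairs is thus at least
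$$(h-1)\Big(\frac N{4m}-\frac{D+m}m\Big)\ge\frac{(h-1)N}{8m}\ge\frac{NB}{24m^2}.$$
Summing over these pairs and dividing by $N$ gives
$$\mathbb E_\theta\,\mathbb E\,\mathcal E_\nu(\hat f)\ge\frac B{24m^2}\cdot\frac\delta{64}=\varepsilon'.$$
Some $\theta$ attains at least this average. ∎

### A.5 End-to-end consequences

**Proof of Corollary 1.** Part (i) is Theorem 1(b). For (ii), take $B=N$ in Theorem 1(a) and in Theorem 2, applying the latter at accuracy $2\varepsilon'$. Dividing the token counts by $N$ gives the bounds on $n^*$. The last claim follows because (1) is an equality for the deterministic strategy $\nu_N$. ∎

**Proof of Corollary 2.** With $\delta=0$, condition (2) holds for all large $D$, so Proposition 1 applies. The strategy $\nu_N$ has a single block.

Let $t>N/2+2$ have class $2$. There are at least $N/(4m)$ such positions. With probability $1/16$, the positions $1,2,t-1,t$ are all totals. On this event, $z(t)$ consists of class $1$, the increments and position $2$, and these tokens determine $p_t+s_t$.

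Now flip $s_0$ and all class-1 pads. This measure-preserving involution flips $p_t+s_t$ and changes no visible token except $x_2$, which the denoiser at $t$ does not read. As in the proof of Theorem 2, the average excess at $t$ on this event is at least $\log2$. Hence
$$\mathcal E_{\nu_N}(f)\ge\frac{\log2}{64m}\ge\frac1{100m}.\qquad∎$$
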